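\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\Et}{\mathbb E^{\tau}}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Second-order kinetic Langevin sampling\\ from convexity alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study kinetic Langevin sampling from a strongly log-concave distribution whose potential has no regularity beyond convexity. Its gradient may jump and may grow arbitrarily fast. We propose an explicit splitting scheme with fixed friction that evaluates one tamed subgradient per step, at a uniformly random time. Normalize the strong convexity constant to one, let $\lambda$ be the stepsize, and let $G\ge\sqrt d$ bound the tamed nonlinear force. We prove that, from a cold start, relative entropy contracts at a universal rate up to a discretization error, and that the bias in total variation is $\tO(\lambda^2G^3)$. Both exponents in this bias are sharp. The scheme is thus of second order for every strongly convex potential, and it reaches accuracy $\varepsilon$ in $\tO(G^{8/5}+G^{3/2}\varepsilon^{-1/2})$ steps. For tamed kinetic schemes the rate $\varepsilon^{-1/2}$ previously required a locally Lipschitz Hessian. For nonsmooth potentials accessed through values and subgradients, previous bounds in terms of $G$ were quadratic.
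\end{abstract}

\section{Introduction}

Suppose that we wish to draw samples from $\pi\propto e^{-u}$, where $u:\R^d\to\R$ is strongly convex. The classical method discretizes the overdamped Langevin SDE
\[
dX_t=-\nabla u(X_t)\,dt+\sqrt2\,dB_t ,
\]
and is well understood when $\nabla u$ is Lipschitz \cite{Dal,DM}. In that setting one does better by adding a velocity and discretizing the kinetic Langevin SDE
\begin{equation}\label{eq:kinetic}
dX_t=V_t\,dt,\qquad dV_t=-\nabla u(X_t)\,dt-\gamma V_t\,dt+\sqrt{2\gamma}\,dB_t ,
\end{equation}
whose invariant law is $\pi\otimes\cN(0,I_d)$; see \cite{CCBJ,DRD,Mon,SZ,SL}.

The Lipschitz condition can fail in two ways. The gradient can be discontinuous, as for $\ell^1$ and total variation penalties or hinge losses. This case has mostly been treated by overdamped and proximal methods \cite{DMM,CDJB,Leh,GLL,FYC}. The gradient can also grow superlinearly, and then explicit schemes have to be tamed \cite{TULA,JLS,WZ,LMS}.

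Lytras and Mertikopoulos \cite{LM} constructed contractive kinetic schemes for superlinear, locally Lipschitz gradients. They replace $\nabla u$ by a monotone field with a global Lipschitz constant $M_\lambda$ and take the friction proportional to $M_\lambda$, so that it diverges as the stepsize $\lambda$ tends to zero. They obtain complexity $\tO(\varepsilon^{-1})$, and $\tO(\varepsilon^{-1/2})$ if the Hessian is also locally Lipschitz. Smoothness therefore still drives both the contraction and the order of accuracy. The diffusion itself behaves better. Lu \cite{Lu} proved that, for $m$-strongly convex $u$ and $\gamma\asymp\sqrt m$, its relative entropy decays at a rate of order $\sqrt m$ that involves no upper bound on the Hessian. This raises two questions.
\begin{itemize}
\item Can an explicit scheme keep this friction and this rate with no smoothness at all?
\item Is second-order accuracy possible when the force is merely monotone?
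\end{itemize}
The second question is delicate because a leapfrog step across a kink makes an energy error of first order \cite{DHN}. We answer both questions affirmatively. With $m=1$, the results are as follows.
\begin{enumerate}
\item \textbf{Convexity-preserving taming.} We modify $u$ outside a ball so that it becomes $|x|^2/2$ plus a convex $G$-Lipschitz function. The modified force is explicit, and it is still a subgradient.
\item \textbf{Entropy contraction at fixed friction.} For a splitting scheme with randomly timed kicks, relative entropy decays like $e^{-n\lambda/20}$, up to an explicit error, from every initial law of finite entropy.
\item \textbf{Second order in total variation.} The bias is $\tO(\lambda^2G^3)$, with universal constants. A single kink shows that this is sharp up to logarithms.
\item \textbf{Subquadratic complexity.} From a standard Gaussian start, accuracy $\varepsilon$ costs $\tO(G^{8/5}+G^{3/2}\varepsilon^{-1/2})$ subgradient evaluations.
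\end{enumerate}

\paragraph{Notation.}
We write $z=(x,v)\in\R^{2d}$ and $\Gamma=\cN(0,I_{2d})$. A $2\times2$ matrix acts on $z$ blockwise. Relative entropy is $\KL$, the $2$-Wasserstein distance is $W_2$, and $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\tO$ hides logarithmic factors.

\section{Preliminaries}

\subsection{Blanket assumptions}

\begin{assumption}[strong convexity]\label{ass}
The function $f_0(x)=u(x)-|x|^2/2$ is finite and convex on $\R^d$.
\end{assumption}

There is no other assumption on $u$. We fix a Borel selection $g_0(x)\in\partial f_0(x)$. An $m$-strongly convex potential is reduced to this case by passing to $u(\cdot/\sqrt m)$. In the original units, the friction used below is $\sqrt m$, the contraction rate is $\sqrt m/20$, and $G$ stands for a bound on the force divided by $\sqrt m$.

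\begin{definition}
A pair $(f,g)$ is \emph{$G$-admissible} if $G\ge\sqrt d$, the function $f:\R^d\to\R$ is convex and $G$-Lipschitz, and $g$ is a Borel selection of $\partial f$. We then put
\[
\pi_f\propto e^{-|x|^2/2-f(x)},\qquad \Pi_f=\pi_f\otimes\cN(0,I_d).
\]
\end{definition}

We use the following standard properties of a law $\nu$ with a $1$-strongly convex potential \cite{BGL}. Relative entropy with respect to $\nu$ is at most half of the relative Fisher information, and $W_2^2(\cdot,\nu)\le2\KL(\cdot\|\nu)$. Every $1$-Lipschitz function, once centered, is sub-Gaussian under $\nu$ with variance proxy $1$. Finally, integration by parts gives $\int|x-x_*|^2d\nu\le d$, where $x_*$ is the mode. The mode of $\pi_f$ has norm at most $G$, so $\int|x|\,d\pi_f\le2G$.

\subsection{A randomized splitting of the kinetic Langevin SDE}

Take $\gamma=1$ and the potential $|x|^2/2+f$ in \eqref{eq:kinetic}. The linear part of the equation is
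\begin{equation}\label{eq:linear}
dX_t=V_t\,dt,\qquad dV_t=-(X_t+V_t)\,dt+\sqrt2\,dB_t .
\end{equation}
It preserves $\Gamma$ and has the explicit transition kernel
\[
U_t(z,\cdot)=\cN\bigl(e^{tA}z,\;I-e^{tA}e^{tA^\top}\bigr),\qquad A=\begin{pmatrix}0&1\\-1&-1\end{pmatrix}.
\]
One step of the scheme draws $\tau$ uniformly from $[0,\lambda]$ and performs
\begin{align}
(x',v')&\sim U_\tau(z,\cdot),\tag{U}\\
v''&=v'-\lambda g(x'),\tag{B}\\
z_{\rm new}&\sim U_{\lambda-\tau}((x',v''),\cdot).\tag{U}
\end{align}
We denote its kernel by $P$. A step uses one subgradient and has no accept/reject test. For $\tau=\lambda/2$ this would be a UBU splitting \cite{SZ} with the harmonic part integrated exactly, as in \cite{Sch}. Random evaluation times were used for sampling in \cite{SL,BM}. Here the kick is also \emph{applied} at the random time, so that (B) is a volume-preserving shear however rough $g$ is.

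The scheme has a natural interpolation $Z_t=(X_t,V_t)$. Let $\tau_0,\tau_1,\dots$ be independent and uniform on $[0,\lambda]$, and independent of $Z_0$ and $B$. The process follows \eqref{eq:linear}, except that at each time $t_k=k\lambda+\tau_k$ its velocity jumps by $-\lambda g(X_{t_k})$. If $Z_0\sim\mu_0$, then $Z_{n\lambda}\sim\mu_0P^n$.

Let $(a_t,b_t)$ be the first row of $e^{tA}$. Under $U_t(z,\cdot)$ the position is distributed as $a_tx+b_tv+\sigma_t\xi$, with $\xi$ standard Gaussian, and
\begin{equation}\label{eq:coeff}
a_t=1-\tfrac{t^2}2+O(t^3),\qquad b_t=t-\tfrac{t^2}2+O(t^3),\qquad \sigma_t^2=\tfrac23t^3+O(t^4).
\end{equation}
Moreover $|b_t|\le t$, $|b_t-t|\le t^2/2$ and $\|e^{tA}\|\le Ce^{-t/2}$.

\section{Convexity preserving taming scheme}

Our taming shares two features with those of \cite{JS,LM}. It leaves the linear part of the drift alone, and it makes the rest radial and bounded at infinity. We make the transition by taking a maximum of potentials, so that the force remains conservative.

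\begin{definition}\label{def:tame}
Let $r>0$ and $K\ge\sup_{|x|\le3r}|g_0(x)|$, and put $q(x)=f_0(0)+3K|x|-4Kr$. Define
\[
(f_r(x),g_r(x))=\begin{cases}(f_0(x),\,g_0(x))&\text{if }|x|<2r\text{ and }f_0(x)\ge q(x),\\
(q(x),\,3Kx/|x|)&\text{otherwise.}\end{cases}
\]
\end{definition}

A finite $K$ always exists, since a finite convex function is locally Lipschitz.

\begin{lemma}\label{lem:tame}
The tamed pair satisfies the following.
\begin{enumerate}
\item $(f_r,g_r)=(f_0,g_0)$ on $\{|x|\le r\}$.
\item $(f_r,g_r)$ is $G$-admissible with $G=\max\{3K,\sqrt d\}$.
\item If $r=|g_0(0)|+\sqrt d+t$ with $t>0$, then $\TV(\pi_{f_r},\pi)\le e^{-t^2/2}$.
\end{enumerate}
\end{lemma}

The proof is in Section~\ref{sec:tameproof}. Apart from $u(0)$, values of $u$ are needed only when a kick falls in the annulus $r<|x|<2r$.

\section{Main results}

In the first two theorems, $(f,g)$ is any $G$-admissible pair and $\mu_0$ is any law with $H_0:=\KL(\mu_0\|\Pi_f)<\infty$. The stepsize restriction is
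\begin{equation}\label{eq:step}
\Delta:=\lambda^2G^3\sqrt{1+\lambda G^2}\le c_0 ,
\end{equation}
where $c_0\in(0,1)$ is a small universal constant. It holds whenever $\lambda\le cG^{-8/5}$.

\subsection{Contraction in relative entropy}

\begin{theorem}\label{thm:KL}
Under \eqref{eq:step}, for every $n\ge0$,
\[
\tfrac12W_2^2(\mu_0P^n,\Pi_f)\le\KL(\mu_0P^n\|\Pi_f)\le Ce^{-n\lambda/20}H_0+C\Delta .
\]
\end{theorem}

\subsection{Second order in total variation}

Pinsker's inequality turns Theorem~\ref{thm:KL} into a bias of order $\lambda$. The true order is twice as large.

\begin{theorem}\label{thm:TV}
Assume \eqref{eq:step} and put $\Lambda=\log G+\log\log(1/\lambda)$. If $n\lambda\ge C\log(2+H_0)+C\Lambda\log(1/\lambda)$, then
\[
\TV(\mu_0P^n,\Pi_f)\le C\Lambda\,\lambda^2G^3 .
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $u$ satisfy Assumption~\ref{ass} and let $\varepsilon\in(0,1/2)$. In Definition~\ref{def:tame} take $r=|g_0(0)|+\sqrt d+\sqrt{2\log(2/\varepsilon)}$, and put $G=\max\{3K,\sqrt d\}$. Run the scheme with force $g_r$ from $Z_0\sim\Gamma$, with stepsize
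\[
\lambda=c\min\Bigl\{G^{-8/5},\;G^{-3/2}\sqrt{\varepsilon/\log(G/\varepsilon)}\Bigr\}.
\]
Then the law of the position after $n$ steps is within $\varepsilon$ of $\pi$ in total variation, for all
\[
n\ge C\bigl(G^{8/5}+G^{3/2}\varepsilon^{-1/2}\bigr)\log^{5/2}(G/\varepsilon).
\]
\end{corollary}

Neither exponent in Theorem~\ref{thm:TV} can be improved for this scheme.

\begin{theorem}\label{thm:lower}
Let $d=1$ and $f(x)=G|x|$, with $G$ larger than a universal constant. For all sufficiently small $\lambda$, depending on $G$,
\[
\limsup_{n\to\infty}\TV(\Gamma P^n,\Pi_f)\ge\frac{c\,\lambda^2G^3}{\log(1/\lambda)} .
\]
\end{theorem}

\begin{remark}
Structure in $u$ can give a better admissible pair than Definition~\ref{def:tame}. Consider
\[
u(x)=\tfrac12|x|^2+\sum_ix_i^4+\sum_{i\sim j}|x_i-x_j|
\]
on a graph of bounded degree. Continue each $x_i^4$ by its tangents outside $[-r,r]$, where $r^2=2\log(4d/\varepsilon)$. Both targets are even, so the proof of Lemma~\ref{lem:tame}(3) and a union bound over coordinates give a taming error of at most $\varepsilon/2$. Now $G=\tO(\sqrt d)$, and $\tO(d^{4/5}+d^{3/4}\varepsilon^{-1/2})$ steps suffice.
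\end{remark}

\subsection{Comparison with related literature}

\emph{Tamed and second-order schemes.} The standing hypothesis of \cite{LM} is $|\nabla u(x)-\nabla u(y)|\le L(1+|x|+|y|)^l|x-y|$. For fixed $L$, $l$ and $|\nabla u(0)|$ it gives $G=\tO(d^{(l+1)/2})$. Corollary~\ref{cor} then yields
\[
\tO\bigl(d^{4(l+1)/5}+d^{3(l+1)/4}\varepsilon^{-1/2}\bigr)
\]
steps, and it uses only the growth bound that the hypothesis implies. The rate $\varepsilon^{-1/2}$ for tamed OBABO in \cite{LM} needs a locally Lipschitz Hessian. The restrictions on friction and stepsize there lead to an iteration bound of at least $M_\lambda^4\gtrsim d^{2(l+2)}$. Chen, Chen, Hong and Tretyakov \cite{CCHT} also modify the potential outside a ball, and prove weak order two at fixed friction for $C^\infty$ potentials and smooth observables. Chen, Chewi, Lu and Zhang \cite{CCLZ} obtain second-order Wasserstein bias for a midpoint method with no third derivative, for a globally Lipschitz gradient. Theorem~\ref{thm:TV} does not even require a continuous gradient.

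\emph{Entropic hypocoercivity.} The transport corrector in our proof is due to Lu \cite{Lu}. Bou-Rabee \cite{BR} adapted it to OBABO by treating flights and kicks separately, as we also do. His theorem assumes a bounded and Lipschitz Hessian, and its error is expressed through moments of the chain. The main new ingredient here is a bound on the discretization error out of equilibrium that uses only convexity.

\emph{Nonsmooth sampling.} The bounds for subgradient Langevin methods in \cite{DMM,CDJB,Leh} grow at least quadratically in the Lipschitz constant. For targets of the form $\pi_f$, proximal samplers use $\tO(G^2)$ queries, with logarithmic dependence on $\varepsilon$ \cite{GLL,FYC}. For $G\ge\sqrt d$, our bound is smaller whenever $\varepsilon\gg1/G$. Those methods remain better at very high accuracy. General log-concave samplers \cite{KV,LPST} are better when $G$ exceeds a sufficiently large power of $d$, and faster algorithms exist for smooth potentials \cite{CCRZ}.

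Unlike \cite{LM}, we do not prove pathwise contraction or a log-Sobolev inequality for the iterates. We also leave open whether \eqref{eq:step} can be relaxed to $\lambda^2G^3\le c$, which would remove the term $G^{8/5}$.

\section{Proof strategy}

\subsection{Contraction}

Condition on the kick times. The noise dissipates entropy at a rate $I(t)$, the Fisher information in the velocity. The kicks preserve volume, so the only source of relative entropy is the energy that the discretization injects, which we call the work. Lu's corrector converts the dissipation $I(t)$ into decay of the whole entropy.

Because the kick time is uniform, the first-order part of the work has mean zero. What remains is of size $\lambda^2G$ times the change of $g$ during the step. Convexity bounds this change by two second differences of $f$, one along the velocity and one in the worst direction. The first telescopes along the trajectory. The second is controlled by the first unless the velocity is nearly orthogonal to the worst direction, that is, unless the particle slides along a kink. Such concentration of the velocity forces $I(t)$ to be large, so the dissipation pays for it.

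\subsection{Total variation}

Time reversal expresses the density of $\Pi_fP$ as an exponential moment of the work. As a result, the \emph{mean} work controls $\TV(\Pi_fP,\Pi_f)$, which is $O(\lambda^3G^3)$. We sum this one-step error as in \cite{LM}. Theorem~\ref{thm:KL}, applied to the positive and negative parts of the current error, shows that only the last $O(\Lambda/\lambda)$ steps matter.

\section{Proof section}

\subsection{Proof of the properties of the taming scheme}\label{sec:tameproof}

\begin{proof}[Proof of Lemma~\ref{lem:tame}]
The function $f_0$ is $K$-Lipschitz on $\{|x|\le3r\}$. For $|x|\le r$ we have $q(x)\le f_0(0)-K|x|\le f_0(x)$, which proves (1).

For $2r\le|x|\le3r$ we have $q(x)\ge f_0(0)+K|x|\ge f_0(x)$. Hence $f_r=\max\{f_0,q\}$ on $\{|x|<3r\}$, and $f_r=q$ on $\{|x|>2r\}$. These open sets cover $\R^d$. Thus $f_r$ is locally, and so globally, convex and $3K$-Lipschitz. A subgradient of an active function is a subgradient of the maximum. This proves (2).

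The minimizer $x_*$ of $u$ satisfies $|x_*|\le|g_0(0)|<r$, so it is also the mode of $\pi_{f_r}$. By concentration of $|x-x_*|$, both $\pi$ and $\pi_{f_r}$ give mass at least $1-e^{-t^2/2}$ to $\{|x|\le r\}$. Their conditional laws on this ball are equal, and (3) follows.
\end{proof}

\subsection{Entropy balance}

From now on we fix an admissible pair and assume \eqref{eq:step}. Since $G\ge1$, both $\lambda$ and $\lambda G$ are small.

Let $\Et$ denote expectation conditional on all the kick times. Let $\mu_t$ be the conditional law of $Z_t$, and $\rho_t$ its position marginal. Let $\mu_t(\cdot|x)$ be the law of the velocity given the position, with mean $\bar v_t(x)$ and covariance $\Sigma_t(x)$. Put
\[
H(t)=\KL(\mu_t\|\Pi_f),\qquad H_x(t)=\KL(\rho_t\|\pi_f),\qquad H_v(t)=H(t)-H_x(t).
\]
Let $I(t,x)$ be the Fisher information of $\mu_t(\cdot|x)$ relative to $\cN(0,I_d)$, and let $I(t)=\int I(t,x)\,\rho_t(dx)$. The Talagrand and log-Sobolev inequalities give
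\begin{equation}\label{eq:func}
\begin{gathered}
\int|\bar v_t|^2d\rho_t\le\int W_2^2\bigl(\mu_t(\cdot|x),\cN(0,I_d)\bigr)\rho_t(dx)\le2H_v(t)\le I(t),\\
W_2^2(\rho_t,\pi_f)\le2H_x(t).
\end{gathered}
\end{equation}
They also give $\E|Z_0|\le3G+\sqrt{2H_0}$. The vector $Z_t$ is the sum of $e^{tA}Z_0$, a centered Gaussian vector with covariance at most $I_{2d}$, and the propagated kicks. The last term has norm at most $C\lambda G\sum_{t_k\le t}e^{-(t-t_k)/2}\le CG$. Therefore
\begin{equation}\label{eq:moment}
\Et|Z_t|\le CG\,\omega(t),\qquad \omega(t):=1+e^{-t/2}H_0 .
\end{equation}

The map $t\mapsto f(X_t)$ is locally Lipschitz. At a time where both it and $X_t$ are differentiable, the subgradient inequality from the left and from the right gives
\begin{equation}\label{eq:chain}
\tfrac{d}{dt}f(X_t)=g(X_t)\cdot V_t .
\end{equation}
Thus $F(t):=\Et f(X_t)-\int f\,d\pi_f$ satisfies
\begin{equation}\label{eq:Fprime}
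|F'(t)|\le G\sqrt{2H_v(t)}\quad\text{for almost every }t .
\end{equation}
The \emph{work} in step $k$ is
\[
\cW_k=f(X_{(k+1)\lambda})-f(X_{k\lambda})-\lambda\,g(X_{t_k})\cdot V_{t_k-}+\tfrac{\lambda^2}2|g(X_{t_k})|^2 .
\]
It is the ``shadow work'' of \cite{SCC} for our splitting.

\begin{lemma}\label{lem:balance}
For every $k\ge0$,
\begin{equation}\label{eq:balance}
H((k+1)\lambda)+\int_{k\lambda}^{(k+1)\lambda}I(t)\,dt\le H(k\lambda)+\Et\cW_k .
\end{equation}
Moreover, for $k\lambda\le t\le t'\le(k+1)\lambda$,
\begin{equation}\label{eq:almost}
H(t')\le2H(t)+9\lambda^2G^2 .
\end{equation}
\end{lemma}

\begin{proof}
Up to an additive constant, $H(t)=\KL(\mu_t\|\Gamma)+F(t)$. Between kicks, $\KL(\mu_t\|\Gamma)$ decreases by at least $\int I\,dt$. This is the entropy dissipation inequality for \eqref{eq:linear}; see for instance \cite[(3.3)]{Lu}. A kick is a volume-preserving bijection, so it leaves the differential entropy unchanged. It therefore changes $\KL(\mu_t\|\Gamma)$ by the mean change of $|V|^2/2$, which is
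\[
\Et\bigl[-\lambda\,g(X_{t_k})\cdot V_{t_k-}+\tfrac{\lambda^2}2|g(X_{t_k})|^2\bigr].
\]
This proves \eqref{eq:balance}, and shows that $H$ is locally bounded.

Let $H^*$ be the supremum of $H$ over $[t,(k+1)\lambda]$, including the value just before a kick in that interval. The same computation, with \eqref{eq:func} and \eqref{eq:Fprime}, gives
\[
H^*\le H(t)+2\lambda G\sqrt{2H^*}+\tfrac12\lambda^2G^2\le H(t)+\tfrac12H^*+\tfrac92\lambda^2G^2 . \qedhere
\]
\end{proof}

\subsection{The transport corrector}

Let $T_t$ be the Brenier map from $\rho_t$ to $\pi_f$. Following \cite{Lu}, set
\[
\cC(t)=\Et\bigl[V_t\cdot(X_t-T_t(X_t))\bigr].
\]
By \eqref{eq:func}, $|\cC|\le2\sqrt{H_vH_x}\le H$. Between kicks our process does not preserve $\Pi_f$, and $f$ is not smooth, so we prove the inequality that we need directly. We use the following facts for absolutely continuous laws $\rho,\nu$ with finite second moments \cite[Chapters 2 and 4]{Vil}. There is a unique gradient of a convex function $\phi$ that pushes $\rho$ to $\nu$. The maximum of $\E[X\cdot Y]$ over couplings equals $\int\phi\,d\rho+\int\phi^*d\nu$. The densities satisfy $\rho=\nu(\nabla\phi)\det\nabla^2\phi$ $\rho$-almost everywhere, with the Hessian taken in the sense of Alexandrov.

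\begin{lemma}\label{lem:flight}
If the process follows \eqref{eq:linear} on $[\alpha,\beta]$, then
\[
\cC(\beta)-\cC(\alpha)\le\int_\alpha^\beta\bigl(3H_v-H_x+F\bigr)\,dt .
\]
\end{lemma}

\begin{proof}
Put $D(t)=\frac12W_2^2(\rho_t,\pi_f)$, and write
\[
D(t)=\tfrac12\int|x|^2d\rho_t+\tfrac12\int|y|^2d\pi_f-Q(t),
\]
where $Q(t)$ is the maximum of $\E[X\cdot Y]$ over couplings of $\rho_t$ and $\pi_f$.

\emph{Step 1: second differences.} Fix $t\in(\alpha,\beta)$ and a small $\eta>0$. Let $(X,V)\sim\mu_t$, and let $\xi$ be an independent standard Gaussian vector. Put
\[
X'=a_\eta X+b_\eta V,\qquad X''=a_{2\eta}X+b_{2\eta}V .
\]
Then $X'+\sigma_\eta\xi\sim\rho_{t+\eta}$ and $X''+\sigma_{2\eta}\xi\sim\rho_{t+2\eta}$. For $j=0,1,2$, write $T_{t+j\eta}=\nabla\phi_j$ with $\phi_j$ convex and $\phi_j(0)=0$. These functions are finite, since the position laws have positive densities. Define
\[
Y_\eta=\nabla\phi_1(X'+\sigma_\eta\xi),\qquad P_0=\E[X|X'],\qquad P_2=\E[X''|X']+2\sigma_\eta\xi ,
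\]
and
\[
J_0=\E[\phi_0(X)-\phi_0(P_0)],\qquad J_2=\E[\phi_2(X''+2\sigma_\eta\xi)-\phi_2(P_2)] .
\]
By Jensen's inequality, $J_0,J_2\ge0$. By \eqref{eq:coeff}, $\sigma_{2\eta}\ge2\sigma_\eta$, so $\E\phi_2(X''+2\sigma_\eta\xi)\le\int\phi_2\,d\rho_{t+2\eta}$. Since $Y_\eta\sim\pi_f$, the inequality $Y_\eta\cdot P_j\le\phi_j(P_j)+\phi_j^*(Y_\eta)$ gives
\[
\E[Y_\eta\cdot(P_0+P_2)]\le Q(t)+Q(t+2\eta)-J_0-J_2 .
\]
On the other hand, $P_0+P_2=2(X'+\sigma_\eta\xi)+\E[X+X''-2X'\,|\,X']$, and $Y_\eta$ is a function of $(X',\xi)$. By \eqref{eq:coeff}, the left-hand side above therefore equals
\[
2Q(t+\eta)-\eta^2\,\E[Y_\eta\cdot(X+V)]+O(\eta^3).
\]
The second derivative of $\frac12\int|x|^2d\rho_t$ is $\E[|V|^2-X\cdot(X+V)]$. We obtain
\begin{multline}\label{eq:seconddiff}
D(t+2\eta)-2D(t+\eta)+D(t)\\
\le\eta^2\,\E\bigl[|V|^2-(X-Y_\eta)\cdot(X+V)\bigr]-J_0-J_2+O(\eta^3).
\end{multline}
The right-hand side is at most a constant times $\eta^2$, uniformly in $t$. As $D$ is continuous, it is semiconcave on $[\alpha,\beta]$.

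\emph{Step 2: the limit $\eta\to0$.} The densities $\rho_{t+j\eta}$ are bounded below on every ball, uniformly for small $\eta$, and $\int|\nabla\phi_j|^2d\rho_{t+j\eta}=\int|y|^2d\pi_f$. Hence the $\nabla\phi_j$ are bounded in $L^2_{\rm loc}$, and by convexity in $L^\infty_{\rm loc}$. The gradient of any locally uniform limit of $\phi_j$ pushes $\rho_t$ to $\pi_f$. By uniqueness, $\phi_1,\phi_2\to\phi_0$ locally uniformly. In particular $Y_\eta\to Y:=T_t(X)$ almost surely and weakly in $L^2$.

Both $X$ and $X''$ have the form $\theta X'+\kappa V$, with $\theta\to1$ and $|\kappa|/\eta\to1$. Apply Lemma~\ref{lem:jensen} of the Appendix to $J_0$. For $J_2$, apply it for each fixed $\xi$ to $\phi_2(\cdot+2\sigma_\eta\xi)$, and then use Fatou's lemma. This gives
\[
\liminf_{\eta\to0}\eta^{-2}(J_0+J_2)\ge\E\tr\bigl(\Sigma_t(X)\nabla^2\phi_0(X)\bigr).
\]
So at every $t$ where $D$ has a second-order expansion,
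\begin{equation}\label{eq:Dpp}
D''(t)\le\E\bigl[|V|^2-\tr(\Sigma_t\nabla^2\phi_0)\bigr]-\E\bigl[(X-Y)\cdot(X+\bar v_t)\bigr].
\end{equation}

\emph{Step 3: entropies.} For positive definite matrices, $\tr(\Sigma M)\ge d+\log\det\Sigma+\log\det M$. Gaussian laws maximize entropy for a given covariance, so
\[
\E\bigl[|V|^2-d-\log\det\Sigma_t\bigr]\le2H_v .
\]
The Monge--Amp\`ere equation gives
\[
\E\log\det\nabla^2\phi_0=H_x-F-\tfrac12\E\bigl[|X|^2-|Y|^2\bigr].
\]
Finally,
\[
\tfrac12\E\bigl[|X|^2-|Y|^2\bigr]-\E[(X-Y)\cdot X]=-D,\qquad -\E[(X-Y)\cdot\bar v_t]\le D+H_v .
\]
Inserting these relations in \eqref{eq:Dpp} gives $D''\le3H_v-H_x+F$ almost everywhere.

By semiconcavity, $D'(\beta-)-D'(\alpha+)\le\int_\alpha^\beta D''dt$. Coupling $X_{\alpha+\eta}$ with $T_\alpha(X_\alpha)$ shows that $D'(\alpha+)\le\cC(\alpha)$. Coupling $X_{\beta-\eta}$ with $T_\beta(X_\beta)$ shows that $D'(\beta-)\ge\cC(\beta)$. The lemma follows.
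\end{proof}

\begin{corollary}\label{cor:corrector}
For every $k\ge0$,
\[
\cC((k+1)\lambda)-\cC(k\lambda)\le\int_{k\lambda}^{(k+1)\lambda}(3I-H)\,dt+\lambda^3G^2 .
\]
\end{corollary}

\begin{proof}
The kick does not move the position. By convexity of $f$, it changes $\cC$ by
\[
-\lambda\,\Et\bigl[g(X_{t_k})\cdot(X_{t_k}-T_{t_k}(X_{t_k}))\bigr]\le-\lambda F(t_k).
\]
Apply Lemma~\ref{lem:flight} before and after the kick, and note that $3H_v-H_x=4H_v-H\le2I-H$. It remains to use \eqref{eq:Fprime}. With all integrals taken over the step,
\[
\int(F(t)-F(t_k))\,dt\le\lambda G\int\sqrt{I}\,dt\le\int I\,dt+\tfrac14\lambda^3G^2 . \qedhere
\]
\end{proof}

\subsection{Control of the work by convexity}

Let $\E_z$ denote expectation over both $\tau=\tau_0$ and the Brownian motion, given $Z_0=z$. Put $w(z)=\E_z\cW_0$. The next lemma is the reason for randomizing the kick.

\begin{lemma}\label{lem:work}
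We have $|w|\le2\lambda^2G^2$. For every $z$ and every $p\in\R^d$ with $|p|\le G$,
\[
w(z)\le2\lambda^2G\,\E_z\bigl[|g(X_\tau)-p|+|g(X_\lambda)-p|\bigr]+\lambda^3G^2 .
\]
\end{lemma}

\begin{proof}
Let $(X^0,V^0)$ solve \eqref{eq:linear} from $z$, with the same Brownian motion and no kick. It is independent of $\tau$ and agrees with $Z$ before $\tau$. By \eqref{eq:chain},
\[
\E_z[\lambda\,g(X_\tau)\cdot V_{\tau-}]=\E_z\int_0^\lambda g(X^0_t)\cdot V^0_t\,dt=\E_zf(X^0_\lambda)-f(x).
\]
Hence
\[
w(z)=\E_z\bigl[f(X_\lambda)-f(X^0_\lambda)+\tfrac{\lambda^2}2|g(X_\tau)|^2\bigr],
\qquad X_\lambda-X^0_\lambda=-\lambda b_{\lambda-\tau}\,g(X_\tau).
\]
This gives the first claim. By convexity and $|b_t-t|\le t^2/2$,
\[
w(z)\le\E_z\bigl[-\lambda(\lambda-\tau)\,g(X_\lambda)\cdot g(X_\tau)+\tfrac{\lambda^2}2|g(X_\tau)|^2\bigr]+\lambda^3G^2 .
\]
If both subgradients are replaced by $p$, the expectation vanishes, because $\E\tau=\lambda/2$. The replacement costs at most the stated amount.
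\end{proof}

To bound increments of $g$, put $\ell=8\lambda$ and introduce the second difference
\[
S(x,v)=f(x+\ell v)+f(x-\ell v)-2f(x)\ge0 .
\]
As a function of $v$, it is even, convex and $2G\ell$-Lipschitz. For a parameter $s\in(0,1/4]$ to be chosen later, define
\[
\bar S(x)=\int S(x,v)\,\cN(0,I_d)(dv),\qquad S^*(x)=\max_{|v|\le s}S(x,v),
\]
and collect the error terms in
\[
\cE(t)=\lambda Gs^3I(t)+\lambda^2G^2\omega(t)+\lambda^2Gs^{-3}.
\]
The constants in this subsection do not depend on $s$. By \eqref{eq:func}, $\Et\bar S(X_t)\le\Et S(Z_t)+2G\ell\sqrt{I(t)}$. Since $\sqrt{\lambda I}\le s^3I+\lambda s^{-3}$, it follows that
\begin{equation}\label{eq:Sbar}
\sqrt\lambda\;\Et\bar S(X_t)\le\sqrt\lambda\;\Et S(Z_t)+C\cE(t).
\end{equation}

\begin{lemma}[sliding costs Fisher information]\label{lem:slide}
For every $t\ge0$,
\[
\Et S^*(X_t)\le2\,\Et S(Z_t)+16\,G\ell s^3I(t).
\]
\end{lemma}

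\begin{proof}
Fix $x$ with $I(t,x)<\infty$, and write $\nu=\mu_t(\cdot|x)$. By convexity, $S^*(x)=S(x,se)$ for some unit vector $e$. Let $p$ be a subgradient of $S(x,\cdot)$ at $se$. Maximality gives $p\cdot(v-se)\le0$ for all $|v|\le s$, so $p=|p|e$. The subgradient inequality and evenness now imply
\[
S(x,v)\ge S^*(x)\qquad\text{whenever }|v\cdot e|\ge s .
\]
If $\nu(|v\cdot e|<s)\le1/2$, then $S^*(x)\le2\int S(x,v)\,\nu(dv)$.

Suppose instead that $\nu(|v\cdot e|<s)>1/2$. Integration by parts gives
\[
\int(\partial_e\log\nu)^2d\nu=\int(\partial_e\log\nu+v\cdot e)^2d\nu+2-\int(v\cdot e)^2d\nu\le I(t,x)+2 .
\]
The density of $v\cdot e$ is thus at most $\frac12\int|\partial_e\nu|\le\frac12\sqrt{I(t,x)+2}$. Hence $I(t,x)+2>1/(4s^2)$. Since $s\le1/4$, this forces $I(t,x)>1/(8s^2)$, and so
\[
S^*(x)\le2G\ell s\le16\,G\ell s^3I(t,x).
\]
Add the bounds from the two cases and integrate against $\rho_t$.
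\end{proof}

The next two lemmas use a short-time expansion. Fix $t\ge0$, $\theta\in[0,2\lambda]$ and an integer $j$ with $|j|\le8$. At most three kicks occur in $(t,t+\theta]$, so
\begin{equation}\label{eq:expand}
X_{t+\theta}+j\lambda V_{t+\theta}=X_t+(\theta+j\lambda)V_t+\sigma\xi+\zeta .
\end{equation}
Here $\sigma\le C\lambda^{3/2}$ is deterministic, $\xi$ is standard Gaussian and independent of $Z_t$ and of the kick times, and $|\zeta|\le C\lambda^2(G+|Z_t|)$. We may assume $\sigma\le\lambda$. By \eqref{eq:moment},
\begin{equation}\label{eq:zeta}
G\,\Et|\zeta|\le C\cE(t).
\end{equation}
We also write $R_x(y)=f(y)-f(x)-g(x)\cdot(y-x)$. This function of $y$ is nonnegative, convex and $2G$-Lipschitz. It vanishes at $x$, and $R_x(x\pm\ell v)\le S(x,v)$.

\begin{lemma}[increments of the force]\label{lem:incr}
For $t\ge0$ and $0\le\theta\le2\lambda$,
\[
\Et|g(X_{t+\theta})-g(X_t)|\le\frac C{s\lambda}\bigl(\Et S(Z_t)+\cE(t)\bigr).
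\]
\end{lemma}

\begin{proof}
For any $x,y$, the vector $p=g(y)-g(x)$ is a subgradient of $R_x$ at $y$. Write $p=|p|e$ with $|e|=1$. Then
\[
R_x(x+s\ell e)\ge p\cdot(x+s\ell e-y),\qquad R_x(2y-x)\ge p\cdot(y-x).
\]
Adding the two inequalities gives
\[
s\ell\,|g(y)-g(x)|\le S^*(x)+R_x(2y-x).
\]
Take $(x,v)=Z_t$ and $y=X_{t+\theta}$. By \eqref{eq:expand} with $j=0$, and by convexity,
\begin{align*}
R_x(2y-x)&\le\tfrac12R_x(x+4\theta v)+\tfrac12R_x(x+4\sigma\xi)+4G|\zeta|\\
&\le S(x,v)+C\sqrt\lambda\,S(x,\xi)+4G|\zeta| .
\end{align*}
We used $4\theta\le\ell$ and $4\sigma/\ell\le\min\{1,C\sqrt\lambda\}$. Take expectations, and apply Lemma~\ref{lem:slide}, \eqref{eq:Sbar} and \eqref{eq:zeta}.
\end{proof}

It remains to show that $S$ telescopes along the trajectory. Define
\[
\Theta(x,v)=\sum_{j=0}^{7}f(x+j\lambda v)-\sum_{j=1}^{8}f(x-j\lambda v).
\]
Then
\begin{equation}\label{eq:Theta}
\Theta(x+\lambda v,v)-\Theta(x,v)=S(x,v),\qquad|\Theta(x,v)|\le C\lambda G|v| .
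\end{equation}

\begin{lemma}[telescoping]\label{lem:virial}
For every $t\ge0$,
\[
\Et S(Z_t)\le2\,\Et\bigl[\Theta(Z_{t+\lambda})-\Theta(Z_t)\bigr]+C\cE(t).
\]
\end{lemma}

\begin{proof}
Write $Z_t=(x,v)$, and expand each of the sixteen terms of $\Theta(Z_{t+\lambda})$ by \eqref{eq:expand} with $\theta=\lambda$. By \eqref{eq:zeta}, removing the remainders $\zeta$ costs at most $C\cE(t)$ in expectation. In the terms with a plus sign, removing the Gaussian noise can only decrease the expectation, by Jensen's inequality.

A term with a minus sign has the form $f(y+\sigma\xi)$, where $y=x-i\lambda v$ and $0\le i\le7$. The point $y+\lambda\xi$ is a convex combination of $x-\ell v$, $x+\ell\xi$ and $x$, with weights $i/8$, $1/8$ and $(7-i)/8$. Averaging over $\xi$ alone therefore gives
\begin{align*}
\E_\xi f(y+\sigma\xi)-f(y)&\le\frac\sigma\lambda\bigl(\E_\xi f(y+\lambda\xi)-f(y)\bigr)\\
&\le\frac\sigma\lambda\,\E_\xi R_x(y+\lambda\xi)\le C\sqrt\lambda\,\bigl(S(x,v)+\bar S(x)\bigr).
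\end{align*}
Together with \eqref{eq:Theta} and \eqref{eq:Sbar}, this yields
\[
\Et\bigl[\Theta(Z_{t+\lambda})-\Theta(Z_t)\bigr]\ge(1-C\sqrt\lambda)\,\Et S(Z_t)-C\cE(t).
\]
For small $c_0$ we have $C\sqrt\lambda\le1/2$.
\end{proof}

\subsection{Proof of the contraction}

\begin{proof}[Proof of Theorem~\ref{thm:KL}]
We now average over the kick times. Put
\begin{gather*}
H_k=\E H(k\lambda),\qquad \cC_k=\E\,\cC(k\lambda),\qquad \omega_k=\omega(k\lambda),\\
I_k=\int_{k\lambda}^{(k+1)\lambda}\E I(t)\,dt,\qquad\Theta_k=\int_{k\lambda}^{(k+1)\lambda}\E\Theta(Z_t)\,dt .
\end{gather*}
Since $\E\cW_k=\E w(Z_{k\lambda})$ and $w$ is bounded, \eqref{eq:balance} shows that $H_k$ and $I_k$ are finite.

Let $k\ge1$ and $t\in[(k-1)\lambda,k\lambda]$. Conditionally on the past up to time $k\lambda$, apply Lemma~\ref{lem:work} with $p=g(X_t)$. Both $t_k$ and $(k+1)\lambda$ lie in $[t,t+2\lambda]$, so Lemma~\ref{lem:incr} gives
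\[
\E\cW_k\le\frac{C\lambda G}s\,\E\bigl[S(Z_t)+\cE(t)\bigr].
\]
The term $\lambda^3G^2$ has been absorbed in $\cE$. Apply Lemma~\ref{lem:virial} and average over $t$. For universal constants $C_1,C_2$ we get
\[
\E\cW_k\le\Psi_k-\Psi_{k-1}+\frac{C_2G}s\int_{(k-1)\lambda}^{k\lambda}\E\,\cE(t)\,dt,\qquad \Psi_k:=\frac{C_1G}s\,\Theta_k .
\]

Choose $s=c_1(1+\lambda G^2)^{-1/2}$, where $c_1\le1/4$ is a universal constant with $C_2c_1^2\le1/8$. By \eqref{eq:step}, $\lambda G^2\le\sqrt G$, and hence $s^{-3}\le CG$. Consequently
\[
\frac{C_2G}s\,\cE(t)\le C_2\lambda G^2s^2I(t)+\frac{C\lambda^2G^3}s\,\omega(t)\le\tfrac18I(t)+C\Delta\,\omega(t).
\]
Together with \eqref{eq:Theta} and \eqref{eq:moment}, this gives
\begin{equation}\label{eq:workfinal}
\E\cW_k\le\Psi_k-\Psi_{k-1}+\tfrac18I_{k-1}+C\lambda\Delta\omega_k,\qquad|\Psi_k|\le C\Delta\omega_k .
\end{equation}

For $k\ge1$ define
\[
L_k=H_k+\tfrac18\cC_k+\tfrac18I_{k-1}-\Psi_{k-1}.
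\]
Since $|\cC_k|\le H_k$,
\begin{equation}\label{eq:equiv}
\tfrac78H_k-C\Delta\omega_k\le L_k\le\tfrac98H_k+\tfrac18I_{k-1}+C\Delta\omega_k .
\end{equation}
Add \eqref{eq:balance}, \eqref{eq:workfinal} and one eighth of Corollary~\ref{cor:corrector}. Then use \eqref{eq:almost} and \eqref{eq:equiv} in turn:
\begin{align*}
L_{k+1}-L_k&\le-\tfrac12I_k-\tfrac18\int_{k\lambda}^{(k+1)\lambda}\E H(t)\,dt+C\lambda\Delta\omega_k\\
&\le-\tfrac12I_k-\tfrac\lambda{16}H_{k+1}+C\lambda\Delta\omega_k\\
&\le-\tfrac\lambda{18}L_{k+1}+C\lambda\Delta\omega_k .
\end{align*}
For the first step, \eqref{eq:balance} gives $H_1+I_0\le H_0+2\lambda^2G^2$, so $L_1\le C(H_0+\Delta)$. Recall that $\omega_k=1+e^{-k\lambda/2}H_0$, and note that $1+\lambda/18\ge e^{\lambda/20}$. Iterating, and using \eqref{eq:equiv} once more, we find
\[
H_n\le Ce^{-n\lambda/20}H_0+C\Delta .
\]
The law $\mu_0P^n$ is the average of $\mu_{n\lambda}$ over the kick times, so $\KL(\mu_0P^n\|\Pi_f)\le H_n$ by convexity. The Wasserstein bound is Talagrand's inequality.
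\end{proof}

\section{Convergence of the scheme in total variation}

\subsection{The one-step error at equilibrium}

The first assertion below is a fluctuation identity of the kind used in \cite{SCC}.

\begin{proposition}\label{prop:defect}
For almost every $z=(x,v)$,
\begin{equation}\label{eq:fluct}
\frac{d(\Pi_fP)}{d\Pi_f}(x,-v)=\E_z\,e^{-\cW_0}.
\end{equation}
Moreover, $\TV(\Pi_fP,\Pi_f)\le C\lambda^3G^3$.
\end{proposition}

\begin{proof}
Describe a law $\nu\ll\Gamma$ by its flipped density $p(x,v)=\frac{d\nu}{d\Gamma}(x,-v)$. Conjugating $A$ by the velocity flip gives $A^\top$. Hence the adjoint of $U_t$ in $L^2(\Gamma)$ is $U_t$ conjugated by the flip, and $\nu U_t$ has flipped density $U_tp$. Since a kick preserves volume, it transforms $p$ into
\[
(\mathcal Kp)(x,v)=p(x,v-\lambda g(x))\exp\bigl(\lambda\,g(x)\cdot v-\tfrac{\lambda^2}2|g(x)|^2\bigr).
\]
The flipped density of $\Pi_f$ is proportional to $e^{-f}$. The left-hand side of \eqref{eq:fluct} is therefore the average over $\tau$ of $e^{f(x)}(U_{\lambda-\tau}\mathcal KU_\tau e^{-f})(z)$. This is the expectation of $e^{-\cW_0}$ for a kick at time $\lambda-\tau$, which is again uniform. This proves \eqref{eq:fluct}.

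Since $1-e^{-y}\le y$,
\[
\TV(\Pi_fP,\Pi_f)=\int\bigl(1-\E_ze^{-\cW_0}\bigr)_+\,\Pi_f(dz)\le\int w_+\,d\Pi_f .
\]
The upper bound in Lemma~\ref{lem:work} is nonnegative, so it also bounds $w_+$. Use it with $p=g(x)$, and apply Lemma~\ref{lem:incr} with $\mu_0=\Pi_f$, $t=0$ and $s=1/4$. Then $I(0)=0$ and $\omega=1$, so
\[
\int w_+\,d\Pi_f\le C\lambda G\Bigl(\int\bar S\,d\pi_f+\lambda^2G^2\Bigr).
\]
Let $f^{(a)}=f*\cN(0,aI_d)$, which is smooth and $G$-Lipschitz. The heat equation gives $\bar S=\int_0^{\ell^2}\operatorname{div}\nabla f^{(a)}\,da$. Integrating by parts,
\[
\int\bar S\,d\pi_f=\int_0^{\ell^2}\!\!\int\nabla f^{(a)}(x)\cdot(x+g(x))\,\pi_f(dx)\,da\le3\ell^2G^2 . \qedhere
\]
\end{proof}

\subsection{From entropy contraction to second order}

\begin{proof}[Proof of Theorem~\ref{thm:TV}]
Put $\delta=\lambda^2G^3$ and $e_n=\TV(\mu_0P^n,\Pi_f)$. By Theorem~\ref{thm:KL}, we have $\KL(\mu_0P^n\|\Pi_f)\le C\Delta$ for all $n\ge n_0$, where $n_0\lambda\le C\log(2+H_0)+C\log(1/\lambda)$.

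Fix $n\ge n_0$ and suppose that $e_n\ge\delta$. Let $p=d(\mu_0P^n)/d\Pi_f$, and consider the probability measures $\nu^\pm=e_n^{-1}(p-1)_\pm\Pi_f$. They satisfy
\[
\mu_0P^n-\Pi_f=e_n(\nu^+-\nu^-).
\]
For all $p\ge0$ we have $|p-1|\log|p-1|\le C(p\log p-p+1)$; the left-hand side is nonpositive when $p\le2$. Since $\Delta/\delta\le2G$, it follows that
\[
\KL(\nu^\pm\|\Pi_f)\le\log\frac1{e_n}+\frac{C\Delta}{e_n}\le CG\log\frac1\lambda=Ce^\Lambda .
\]
Let $N=\lceil C\Lambda/\lambda\rceil$ with $C$ large. If $c_0$ is small enough, Theorem~\ref{thm:KL} and Pinsker's inequality give $\TV(\nu^\pm P^N,\Pi_f)\le1/4$. Hence
\[
\TV(\mu_0P^{n+N},\Pi_fP^N)\le e_n/2 .
\]
If instead $e_n<\delta$, the same distance is at most $\delta$.

Markov kernels do not increase total variation, so Proposition~\ref{prop:defect} gives $\TV(\Pi_fP^N,\Pi_f)\le CN\lambda\delta$. In both cases, therefore,
\[
e_{n+N}\le\tfrac12e_n+C\Lambda\delta\qquad(n\ge n_0).
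\]
Iterate this inequality $\lceil\log_2(1/\delta)\rceil\le C\log(1/\lambda)$ times.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $f=f_r$. Since $f$ is $G$-Lipschitz, Gaussian concentration gives
\[
H_0=\KL(\Gamma\|\Pi_f)=\int f\,d\Gamma+\log\int e^{-f}d\Gamma\le G^2/2 .
\]
The chosen stepsize satisfies \eqref{eq:step}, because $\Delta\le\lambda^2G^3+\lambda^{5/2}G^4$. For small $c$ it also makes the bound of Theorem~\ref{thm:TV} at most $\varepsilon/2$. That theorem applies once $n\lambda\ge C\log^2(G/\varepsilon)$. Lemma~\ref{lem:tame}(3) contributes the other $\varepsilon/2$.
\end{proof}

\subsection{Sharpness}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal H(z)=|z|^2/2+G|x|$. By It\^o's formula, $P\mathcal H-\mathcal H=\lambda\varphi$, where
\[
\varphi(z)=\frac{w(z)}\lambda-\frac1\lambda\int_0^\lambda\E_z[V_t^2-1]\,dt .
\]
We first bound $\int\varphi\,d\Pi_f$ from below, so let $Z_0\sim\Pi_f$.

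By \eqref{eq:fluct}, $\E e^{-\cW_0}=1$. Thus $\E\cW_0=\E[e^{-\cW_0}-1+\cW_0]$, and the last integrand is nonnegative. Consider the event on which
\[
X_0\in[-0.6\lambda,-0.5\lambda],\quad V_0\in[1,1.1],\quad\tau\le\lambda/4,\quad\sup_{t<\tau}|V_t-V_0|\le0.01 .
\]
The density of $\pi_f$ is at least $cG$ on $[-\lambda,\lambda]$, so for small $\lambda$ this event has probability at least $c\lambda G$. On it we have $X_\tau<0$, and hence $\cW_0\ge\lambda GV_{\tau-}-G|X_0|\ge\lambda G/3$. Therefore $\int w\,d\Pi_f\ge c\lambda^3G^3$.

By \eqref{eq:almost} and \eqref{eq:func}, $\|\bar v_t\|_{L^2(\rho_t)}\le C\lambda G$ throughout the first step. Also $\Et X_t^2\le C$ there. Away from the kick,
\[
\tfrac d{dt}\Et V_t^2=-2\,\Et[X_tV_t]-2(\Et V_t^2-1),\qquad|\Et[X_tV_t]|\le C\lambda G .
\]
The kick changes $\Et V_t^2$ by $-2\lambda\,\Et[g(X_\tau)V_{\tau-}]+\lambda^2G^2=O(\lambda^2G^2)$. Thus $|\Et V_t^2-1|\le C\lambda^2G^2$ on $[0,\lambda]$. For $G$ larger than a universal constant, we conclude that
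\[
\int\varphi\,d\Pi_f\ge c\lambda^2G^3 .
\]

Now start from $\Gamma$. Each $Z_{n\lambda}$ is a standard Gaussian vector plus a vector of norm at most $CG$. Hence $\int\mathcal H\,d(\Gamma P^n)$ is bounded in $n$, and the Ces\`aro means of $\int\varphi\,d(\Gamma P^n)$ tend to zero.

Take $\lambda$ so small that $G^2\le\log(1/\lambda)$. Then $\lambda G^2\le1$, so $|\varphi(z)|\le C(1+|z|^2)$ by Lemma~\ref{lem:work}. The region $|z|^2>C\log(1/\lambda)$ contributes at most $\lambda^3$ to the integral of $|\varphi|$, under $\Pi_f$ and under every $\Gamma P^n$. Therefore
\[
\Bigl|\int\varphi\,d\Pi_f-\int\varphi\,d(\Gamma P^n)\Bigr|\le C\log(1/\lambda)\,\TV(\Gamma P^n,\Pi_f)+2\lambda^3 .
\]
Averaging over $n$ proves the theorem.
\end{proof}

\appendix
\section{Appendix}

\begin{lemma}\label{lem:jensen}
Let $(X,V)$ be the sum of a square-integrable random vector in $\R^{2d}$ and an independent nondegenerate Gaussian vector. Let $\Sigma(x)$ be the covariance of $V$ given $X=x$. As $\eta\downarrow0$, let $X_\eta=a_\eta X+b_\eta V$ and $A_\eta=\theta_\eta X_\eta+\kappa_\eta V$, where $\theta_\eta\to1$ and $|\kappa_\eta|/\eta\to1$. Let $\psi_\eta:\R^d\to\R$ be convex functions that converge locally uniformly to $\phi$. Then
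\[
\liminf_{\eta\to0}\eta^{-2}\,\E\Bigl[\E[\psi_\eta(A_\eta)|X_\eta]-\psi_\eta\bigl(\E[A_\eta|X_\eta]\bigr)\Bigr]\ge\tfrac12\,\E\tr\bigl(\Sigma(X)\nabla^2\phi(X)\bigr).
\]
\end{lemma}

\begin{proof}
Let $p_\eta$ be the density of $(X_\eta,V)$, and let $\bar v_\eta(x)=\E[V|X_\eta=x]$. The density of $X_\eta$, its product with $\bar v_\eta$, and $p_\eta$ are integrals of Gaussian kernels, the second with an affine factor. By dominated convergence, $p_\eta\to p_0$ locally uniformly and $\bar v_\eta\to\bar v_0$ in $C^1_{\rm loc}$.

Put $\bar A_\eta=\E[A_\eta|X_\eta]$. The expectation in the statement equals that of the nonnegative variable
\[
\psi_\eta(A_\eta)-\psi_\eta(\bar A_\eta)-\nabla\psi_\eta(\bar A_\eta)\cdot(A_\eta-\bar A_\eta),
\]
for any choice of subgradient, because the last term has conditional mean zero. The expectation can only decrease if we insert a factor $\chi(X_\eta,V)$, where $\chi$ is continuous, compactly supported and $[0,1]$-valued.

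Suppose first that $\psi_\eta$ is smooth. By Taylor's formula, the truncated expectation is
\[
\kappa_\eta^2\int_0^1(1-t)\iint(v-\bar v_\eta(x))^\top\nabla^2\psi_\eta(y)\,(v-\bar v_\eta(x))\,(\chi p_\eta)(x,v)\,dx\,dv\,dt ,
\]
where $y=\theta_\eta x+\kappa_\eta((1-t)\bar v_\eta(x)+tv)$. On a ball that contains all relevant $x$, the maps $x\mapsto y$ tend to the identity in $C^1$, uniformly in $t$ and in the relevant $v$. For small $\eta$ we may therefore change variables. The expression becomes
\[
\kappa_\eta^2\int\tr\bigl(M_\eta(y)\,D^2\psi_\eta(dy)\bigr),
\]
where $D^2\psi_\eta$ is the Hessian measure. The matrix fields $M_\eta$ do not depend on $\psi_\eta$. They are continuous, have a common compact support, and converge uniformly to
\[
M(x)=\tfrac12\int(v-\bar v_0(x))(v-\bar v_0(x))^\top(\chi p_0)(x,v)\,dv .
\]
By mollification the same formula holds for every convex $\psi_\eta$, since $\bar A_\eta$ has a density on the event $\{\chi(X_\eta,V)>0\}$.

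The positive semidefinite measures $D^2\psi_\eta$ converge to $D^2\phi$ in distributions, and hence against continuous compactly supported functions. So the truncated expectation, divided by $\eta^2$, converges to $\int\tr(M\,D^2\phi)$. The singular part of $D^2\phi$ is positive semidefinite and can be dropped. Let $\chi\uparrow1$ to finish.
\end{proof}

\end{document}
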